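# Drift That Cancels: Near-Optimal Rates for Dynamic Self-Play Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Self-Play Preference Optimization (DSPPO) trains against a preference oracle that changes at every iteration. Huang et al. (2026) prove a duality gap of $O(T^{-1/2})$ after $T$ iterations, provided the absolute errors of the oracles sum to $O(\sqrt T)$. We weaken this hypothesis and improve the rate. Let $D$ bound the *signed* sum of the oracle errors over every interval of time. This quantity can stay bounded even if the oracles never converge. For $N$ responses, we give a deterministic algorithm that reads one win-rate vector per iteration and attains a gap of

$$O\!\left(\frac{D\log N\,\log^2T}{T}+\frac{\log^2N\,\log^4T}{T^{3/2}}\right).$$

A new lower bound for deterministic algorithms on large games matches the first term up to the factor $\log^2T$. The second term matches the known static lower bound up to logarithms. DSPPO itself can have gap $\Omega(\sqrt{D/T})$, whatever its learning rate. For the schedule proposed with DSPPO, our method improves the rate from $O(T^{-1/2})$ to $\widetilde O(T^{-3/2})$.

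## 1 Introduction

Human preferences can be cyclic, so language model alignment is often posed as finding a Nash equilibrium of a preference game (Munos et al., 2024). Most algorithms for this problem consult one fixed preference oracle. Huang et al. (2026) let the oracle vary. Their Hybrid Reward-Cyclic (HRC) model splits the preference score into a transitive part and a cyclic part, and their algorithm DSPPO changes the weights of the two parts during training.

If the oracle at iteration $t$ has error $\epsilon_t$, their proof bounds the duality gap by $O(T^{-1/2}+E/T)$, where $E=\sum_t\epsilon_t$. Both terms leave room for improvement. The first is far above the rate $\widetilde O(T^{-3/2})$ now known for static games (Karmarkar et al., 2026). The second charges every error in full, even when later errors undo it. For example, the bound is vacuous if training moves among several different preference models whose average is the target.

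We show that the cost of a schedule is governed by its **discrepancy** $D$, the largest signed sum of its errors over an interval. One always has $D\le E/4$, and $D$ can be constant while $E$ grows linearly. The difficulty is that errors cancel only against a *fixed* opponent. A policy that reacts to the oracle can become correlated with the errors, whereas a policy held fixed makes no progress. Our algorithm, **Multi-Scale Self-Play Preference Optimization (MSPPO)**, measures the changes of the policy at every dyadic time scale and uses each measurement twice, with opposite signs.

| Method | Oracle | Duality gap |
|---|---|---|
| DSPPO (Huang et al., 2026) | time-varying | $O(T^{-1/2}+E/T)$ |
| ONPO, EGPO (Zhang et al., 2025; Zhou et al., 2025) | static | $\widetilde O(T^{-1})$ |
| Karmarkar et al. (2026) | static | $\widetilde O(T^{-3/2})$ |
| **MSPPO** (Theorem 5.1) | time-varying | $\widetilde O(T^{-3/2}+D/T)$ |
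| Deterministic lower bound (Theorem 4.3) | time-varying | $\widetilde\Omega(T^{-3/2}+D/T)$ |

*Table 1. Worst-case rates, with logarithmic dependence on the number of responses suppressed.*

The paper makes three contributions.

- We prove that MSPPO attains gap $\widetilde O(T^{-3/2}+D/T)$ without assuming that the oracles converge. It can be run without knowing $D$.
- We prove a lower bound of order $D\log N/T$ for all deterministic algorithms, and of order $\sqrt{D/T}$ for DSPPO.
- We derive faster rates for HRC schedules, including $\widetilde O(T^{-3/2})$ for the schedule of Huang et al.

## 2 Related Work

### 2.1 Preference Optimization with a Static Oracle

SPPO (Wu et al., 2025) uses multiplicative weights and has rate $O(T^{-1/2})$. ONPO (Zhang et al., 2025) and EGPO (Zhou et al., 2025) reach $\widetilde O(1/T)$. Chen et al. (2025) obtain instance-dependent linear rates when a full-support equilibrium exists. A win-rate vector is a matrix-vector product, so the best worst-case result comes from the theory of matrix games. Karmarkar et al. (2026) achieve $\widetilde O(T^{-3/2})$, matching the lower bound of Kornowski and Shamir (2026). The case $D=0$ of our theorem recovers their exponent, and we do not claim that case as new.

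### 2.2 Learning in Time-Varying Games

Guarantees for changing or corrupted games are usually stated through sums of norms, or squared norms, of the perturbations (Zhang et al., 2022; Anagnostides et al., 2023; Tsuchiya et al., 2024). Feng et al. (2023) treat periodic and convergent unconstrained games. Cardoso et al. (2019) compete with the value of the average game. Bounds on signed partial sums appear in work on example ordering for stochastic gradient descent (Lu et al., 2022). To our knowledge, no earlier method that reads one win-rate vector per iteration attains a gap of order $D/T$ in large games.

Several of our ingredients come from earlier work. Regularizing toward several past averages is the prox multi-point method of Karmarkar et al. (2026), who also save queries by maintaining a model of the matrix. The optimistic step follows Rakhlin and Sridharan (2013). Normalized differences of strategies are used for variance reduction by Carmon et al. (2019), and dyadic estimates of running sums by Dwork et al. (2010). We train our matrix model by online learning, in the spirit of Jiang and Mokhtari (2024), using AdaGrad (McMahan and Streeter, 2010; Duchi et al., 2011). Our main addition is the decomposition (4), which lets these tools tolerate oracle errors far larger than the target accuracy.

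## 3 Preliminaries

As in the analysis of DSPPO, we fix a prompt and assume that policy updates are carried out exactly. The response set $\mathcal Y$ has size $N$, and a policy is a distribution on $\mathcal Y$. The initial policy $\pi_0$ has full support, and we put

$$\Lambda=\max\{1,\|\log\pi_0\|_\infty\}.$$

For uniform $\pi_0$ and $N\ge3$, this equals $\log N$.

### 3.1 Preference Games

A preference model satisfies $\mathbb P(y\succ y')+\mathbb P(y'\succ y)=1$. The matrix $A(y,y')=2\mathbb P(y\succ y')-1$ is therefore skew-symmetric, with entries in $[-1,1]$. The duality gap of a policy $\pi$ is

$$\operatorname{Gap}(\pi)=\max_{\pi'}\mathbb P(\pi'\succ\pi)-\min_{\pi'}\mathbb P(\pi'\prec\pi)=\max_y\,(A\pi)(y)\in[0,1].$$

### 3.2 Dynamic Self-Play Preference Optimization

The target $\mathbb P$ is unknown. At iteration $t=1,\dots,T$, the learner chooses an opponent policy $\mu_t$ and observes the win rates $\mathbb P_t(y\succ\mu_t)$ for all $y$, where $\mathbb P_t$ is the current preference model. Equivalently, it observes $A_t\mu_t$, where $A_t=2\mathbb P_t-1$. At the end it returns a policy, whose gap is measured under $\mathbb P$.

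DSPPO starts from $\pi_1=\pi_0$, takes $\mu_t=\pi_t$, and updates

$$\pi_{t+1}(y)\propto\pi_t(y)\exp\big(\eta\,\mathbb P_t(y\succ\pi_t)\big).\tag{1}$$

It returns $\bar\pi_T=\frac1T\sum_t\pi_t$. Write $\mathbb P_t=\sigma(s_t)$ and $\mathbb P=\sigma(s_\infty)$, where $\sigma$ is the logistic function, and let $\epsilon_t=\max_{y,y'}|s_t(y,y')-s_\infty(y,y')|$. Theorem 5.3 of Huang et al. (2026) states that $\operatorname{Gap}(\bar\pi_T)=O(T^{-1/2})$ if the scores are bounded, $\eta=\Theta(T^{-1/2})$, and

$$\frac1T\sum_{t=1}^T\epsilon_t=O(T^{-1/2}).\tag{2}$$

## 4 The Discrepancy of a Preference Schedule

### 4.1 Measuring Drift via Signed Sums

We move the absolute value in (2) outside the sum.

> **Definition 4.1 (Discrepancy).** The schedule $\mathbb P_1,\dots,\mathbb P_T$ has discrepancy at most $D$ if, for all $y,y'$ and all $1\le a\le b\le T$,
> $$\Big|\sum_{t=a}^b\big(\mathbb P_t(y\succ y')-\mathbb P(y\succ y')\big)\Big|\le D.$$

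Since $\sigma$ is $\frac14$-Lipschitz, $D=\frac14\sum_t\epsilon_t$ is always admissible. Thus (2) implies $D=O(\sqrt T)$.

The converse fails. Suppose $\mathbb P$ is a weighted average of a fixed number of different models. Suppose also that the schedule uses them in any order that keeps each usage count within $O(1)$ of its share. Then $D=O(1)$, although $\mathbb P_t$ does not converge.

### 4.2 Limits on the Achievable Gap

We first show that a sharper analysis of (1) cannot give the rate $D/T$.

> **Theorem 4.2.** Let $1\le D\le T$ and $N=2T+1$, and let $\pi_0$ be uniform. For every $\eta>0$ there are a target and a schedule of discrepancy at most $D$ on which DSPPO has $\operatorname{Gap}(\bar\pi_T)\ge c\sqrt{D/T}$. Here $c>0$ is an absolute constant.

The next result applies to every deterministic method.

> **Theorem 4.3.** Fix a deterministic algorithm that uses $T$ iterations.
>
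> **(a)** Let $D\ge0$, and let $m$ be an integer with $1\le m\le T$ and $N\ge4^m(T+2)$. For some target and some schedule of discrepancy at most $D$, the output has gap at least $\min\{1/20,\;Dm/(8T)\}$.
>
> **(b)** There is an absolute constant $C$ with the following property. If $T\ge C$ and $N\ge CT^4$, then for some target and the constant schedule $\mathbb P_t=\mathbb P$, the output has gap at least $1/(CT^{3/2}\sqrt{\log T})$.

When $(T+3)^2\le N\le4^T$, part (a) gives $\Omega(\min\{1,D\log N/T\})$. Part (b) transfers the bound of Kornowski and Shamir (2026) to preference games. All instances in both theorems have preference probabilities in $[\frac14,\frac34]$, so their scores are bounded. The proofs are in Appendices A.1 and A.2.

## 5 Multi-Scale Self-Play Preference Optimization

### 5.1 Cancelling Oracle Errors via Probes

Our basic operation estimates $Ah$ for a signed vector $h=h^+-h^-$, where $h^\pm$ are its positive and negative parts. For an integer $k\ge0$, let $R_k=1+\lfloor2^{k+1}D\rfloor$.

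**Probe$(h,k)$.** Use the opponent $h^+/\|h^+\|_1$ for $R_k$ consecutive iterations, and let $o^+$ be the average of the observed vectors $A_t\mu_t$. Obtain $o^-$ from $h^-$ in the same way. A part that is zero is skipped. Return $\|h^+\|_1o^+-\|h^-\|_1o^-$.

Every interval sum of $A_t-A$ has entries of size at most $2D$. Hence

$$\|\operatorname{Probe}(h,k)-Ah\|_\infty\le\frac{2D}{R_k}\|h\|_1\le2^{-k}\|h\|_1.\tag{3}$$

Accurate probes are expensive, so MSPPO makes at most one probe of level $k$ per $2^k$ policy updates. The drift then costs the same number of iterations at every level. Most probes have errors much larger than the final gap, and the algorithm is arranged so that these errors cancel.

### 5.2 Theoretical Framework and Algorithm

**Blocks.** Fix a depth $K\ge1$ and let $M=2^K$. The algorithm builds policies $z_1,\dots,z_M$. For $0\le k\le K$ and $1\le j\le2^{K-k}$, *block* $(k,j)$ consists of the steps $n$ with $(j-1)2^k<n\le j2^k$. At level $k$, step $n$ lies in the block with index $j_k(n)=\lceil n/2^k\rceil$.

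Let $z_{k,j}$ be the average of $z_n$ over block $(k,j)$. Set $z_{k,j}=\pi_0$ for $j\le0$, and $z_n=\pi_0$ for $n\le0$. Define

$$\delta_{k,j}=z_{k,j}-z_{k,j-1},\qquad v_{k,j}=\mathrm{KL}(z_{k,j}\,\|\,z_{k,j-1}).$$

For $k<K$, let

$$h_{k,j}=\begin{cases}2\delta_{k,j-1}+\delta_{k,j-2},&j\text{ even},\\ \delta_{k,j-1}+\delta_{k,j-2}+\frac12\delta_{k,j-3},&j\text{ odd},\end{cases}\qquad b_{k,j}=v_{k,j-1}+v_{k,j-2}+v_{k,j-3}.$$

Both quantities are known when block $(k,j)$ begins. The coefficients are chosen so that the usual optimistic forecast of $z_n$ decomposes as

$$2z_{n-1}-z_{n-2}=\pi_0+\sum_{k<K}\big(h_{k,j_k(n)}-h_{k,j_k(n)-1}\big).\tag{4}$$

We verify (4) in Appendix A.3. Each $h_{k,j}$ enters with a plus sign throughout one block and with a minus sign throughout the next. An error in the estimate of $Ah_{k,j}$ therefore matters only to the extent that the policy moves between those blocks.

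**Predictors.** When $h_{k,j}$ is very small, we predict $Ah_{k,j}$ without using the oracle. Each level $k<K$ has two predictors, one for even $j$ and one for odd $j$. A predictor stores matrices $X,S\in\mathbb R^{\mathcal Y\times\mathcal Y}$, both initially zero. *Training* it on a matrix $G$ means performing the entrywise AdaGrad update

$$S\leftarrow S+G^2,\qquad X\leftarrow\operatorname{clip}_{[-1,1]}\big(X-G/\sqrt S\big),\tag{5}$$

with $0/0=0$. Its *load* is $\Phi=\sum_{y,y'}\sqrt{S(y,y')}$.

**Algorithm (MSPPO).** Set $\eta=1/20$, $\alpha=\sum_{k<K}2^{-k}$ and $\theta=1/(260K^{5/2}\Lambda^{1/2})$. Compute $\hat g=\operatorname{Probe}(\pi_0,K)$, and set $\hat h_{k,0}=0$ for all $k$. For $n=1,\dots,M$:

1. For each block $(k,j)$ with $k<K$ that begins at step $n$, consider the predictor for level $k$ and the parity of $j$.
   - If $b_{k,j}\le\theta^24^{-k}$ and $\Phi\le\Lambda2^{-k}$, set $\hat h_{k,j}=Xh_{k,j}$ and call the block *predicted*.
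   - Otherwise set $\hat h_{k,j}=\operatorname{Probe}(h_{k,j},k)$ and call the block *probed*.
2. Set $g_n=\hat g+\sum_{k<K}(\hat h_{k,j_k(n)}-\hat h_{k,j_k(n)-1})$, and update
$$z_n(y)\propto\exp\Big(\frac1\alpha\Big[\eta g_n(y)+\sum_{k<K}2^{-k}\log z_{k,j_k(n)-1}(y)\Big]\Big).\tag{6}$$
3. For each predicted block $(k,j)$ whose successor $(k,j+1)$ ends at step $n$, train the predictor used for $(k,j)$ on $G=-\delta_{k,j+1}h_{k,j}^\top$.

Return the mixture $\bar z=\frac1M\sum_nz_n$.

Like (1), update (6) is a multiplicative weights step. Its base is a geometric mixture of past averages.

> **Theorem 5.1.** Suppose the schedule has discrepancy at most $D\ge0$, and let $K\ge1$ satisfy
> $$700K^2(\Lambda2^K)^{2/3}+6DK2^K\le T.\tag{7}$$
> Then MSPPO uses at most $T$ iterations, and $\operatorname{Gap}(\bar z)\le50K\Lambda/2^K$.
>
> For $T\ge2$, choose the largest such $K$, and return $\bar z=\pi_0$ if there is none. Then, for an absolute constant $C$,
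> $$\operatorname{Gap}(\bar z)\le C\left(\frac{\Lambda D\log^2T}{T}+\frac{\Lambda^2\log^4T}{T^{3/2}}\right).\tag{8}$$

Theorem 5.1 is proved in Appendix A.3. The proof uses the oracles only through (3). It therefore applies to arbitrary real matrices $A_t$ for which the interval sums of $A_t-A$ have entries of size at most $2D$. These matrices may even be chosen in response to the learner.

With $D=O(\sqrt T)$, the bound is $\widetilde O(T^{-1/2})$, whereas DSPPO can have gap $\Omega(T^{-1/4})$. With $D=O(1)$, the bound is $\widetilde O(1/T)$.

> **Corollary 5.2.**
>
> **(a)** An algorithm that does not know $D$ achieves (8) up to a factor $O((\log\log T)^{3/2})$.
>
> **(b)** Let $\pi'$ be the output of any other method run on the first $\lfloor T/4\rfloor$ iterations. One can keep the guarantee of Theorem 5.1, or of part (a), up to a constant factor, while also guaranteeing gap at most $\operatorname{Gap}(\pi')+O(D/T)$.

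The proof is in Appendix A.4. Taking DSPPO in part (b) gives a single method that has our guarantee and also retains the rate $O(T^{-1/2})$ under (2), with no extra logarithm.

### 5.3 Implementation with the HRC Model

The HRC score is a sum $s_\infty=s_{\rm tr}+s_{\rm cy}$ of a transitive and a cyclic component, with $|s_{\rm tr}|+|s_{\rm cy}|\le C_0$. Consider schedules of the form

$$s_t=(1+\lambda_t)s_{\rm tr}+(1-\lambda_t)s_{\rm cy}.$$

Huang et al. (2026) use $\lambda_t=\lambda/\sqrt t$. As before, the learner sees only the scheduled win rates.

> **Corollary 5.3.**
>
> **(a)** Every such schedule has discrepancy at most
> $$\frac{C_0}4\max_{a\le b}\Big|\sum_{t=a}^b\lambda_t\Big|+\frac{C_0^2}{20}\sum_{t=1}^T\lambda_t^2.$$
>
> **(b)** For $\lambda_t=\lambda/\sqrt t$, MSPPO applied to extrapolated win rates attains gap $O(\Lambda^2\log^4T/T^{3/2})$ within $T$ iterations. The constant depends only on $|\lambda|C_0$.

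The proof is in Appendix A.5. For an illustration of part (a), take any sequence $\lambda_t$ with bounded partial sums, unknown to the learner.

- If $|\lambda_t|=\Theta(t^{-1/2})$, we obtain $\widetilde O(T^{-1})$, where the DSPPO analysis gives $O(T^{-1/2})$.
- If $|\lambda_t|=\Theta(t^{-1/4})$, we obtain $\widetilde O(T^{-1/2})$, where that analysis gives $O(T^{-1/4})$.

Part (b) uses Richardson extrapolation. Its weights are large, so it relies on the win rates being exact.

## 6 Conclusion

Up to logarithmic factors, the optimal deterministic rate for large time-varying preference games is $T^{-3/2}+D/T$. The oracles need not converge. It is enough that their errors cancel over time.

These results count oracle iterations. MSPPO is a tabular method that stores $N\times N$ matrices and queries opponents other than its current policy, and we make no empirical claims for it. The remaining factor $\log^2T$ in the drift term and the optimal logarithmic factors for randomized algorithms are not determined here.

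## Appendix A. The Proofs of Theorems

### A.1 Proof of Theorem 4.2

Update (1) is equivalent to $\pi_{t+1}\propto\pi_t\exp(\frac\eta2A_t\pi_t)$. Split $\mathcal Y$ into two groups $Y_1,Y_2$ of size $T$ and one further response $*$. Matrix entries that are not fixed by the formulas below or by skew-symmetry are zero.

**Case 1: $\eta\le(DT)^{-1/2}$.** Let $a=\frac12\sqrt{D/T}$. Set $A(y,y')=a$ for $y\in Y_1$ and $y'\notin Y_1$, and take $A_t=A$. The log-odds of $Y_1$ start below zero and grow by $\eta a/2$ per iteration. They therefore stay below $\eta aT/2\le\frac14$. Thus $\pi_t(\mathcal Y\setminus Y_1)\ge\frac25$ for all $t$, and $\operatorname{Gap}(\bar\pi_T)\ge\frac15\sqrt{D/T}$.

**Case 2: $\eta>(DT)^{-1/2}$.** Let $B=\lceil D\rceil$. Let $q_1,q_2,\dots$ be the sequence of period $4B$ that runs through $0,1,\dots,B,B-1,\dots,-B,\dots,-1$ in unit steps. Put $w_t=\pi_t(*)$ and

$$x_t=\tanh\frac{\eta q_t}{16},\qquad a_t=\frac{|x_t|}8,\qquad \beta_t=-\frac{\operatorname{sign}q_t}8,\qquad c_t=\frac{(q_{t+1}-q_t)/4+2\beta_tw_t}{1-w_t}.$$

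For $y_1\in Y_1$ and $y_2\in Y_2$, define

$$A_t(*,y_1)=a_t+\beta_t,\qquad A_t(*,y_2)=a_t-\beta_t,\qquad A_t(y_1,y_2)=c_t.$$

We claim that $\log(\pi_t(Y_1)/\pi_t(Y_2))=\eta q_t/8$ and $w_t\le1/(2T+1)$ for all $t$. Both hold at $t=1$. If they hold at $t$, then

$$(A_t\pi_t)(y_1)-(A_t\pi_t)(y_2)=c_t(1-w_t)-2\beta_tw_t=\tfrac14(q_{t+1}-q_t),$$

which gives the first claim at $t+1$. Moreover, $(A_t\pi_t)(*)=(1-w_t)(a_t+\beta_tx_t)=0$. Since $\langle\pi_t,A_t\pi_t\rangle=0$, Jensen's inequality shows that the normalizer of the update is at least $1$. Hence $w_{t+1}\le w_t$, completing the induction.

It follows that $|c_t-(q_{t+1}-q_t)/4|\le1/(4T)$, and that all entries of $A_t$ lie in $[-\frac12,\frac12]$.

Let $\bar a$ be the mean of $a_t$ over one period, and define the target by $A(*,y)=\bar a$ for $y\ne*$. Over any interval, the sums of $c_t$, $\beta_t$ and $a_t-\bar a$ have size at most $B/2+1/4$, $B/4$ and $B/2$, respectively. Interval sums of $A_t-A$ are thus bounded by $B$, and the discrepancy is at most $B/2\le D$.

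Finally, $|q_t|\ge B/2$ on at least half of each period, and $\eta B\ge\sqrt{D/T}$. Therefore

$$\operatorname{Gap}(\bar\pi_T)\ge(A\bar\pi_T)(*)\ge\frac23\bar a\ge\frac1{24}\tanh\frac{\sqrt{D/T}}{32}\ge c\sqrt{D/T}.\qquad\blacksquare$$

### A.2 Proof of Theorem 4.3

**Part (a).** Let $\varepsilon=\min\{1/10,\,Dm/(4T)\}$. Divide the iterations into consecutive phases $j=0,\dots,m-1$, each of length at most $\lceil T/m\rceil\le2T/m$. We construct sets $\mathcal Y=S_0\supset S_1\supset\dots\supset S_m$ with $|S_j|\ge4^{m-j}(T+2)$.

**Step 1: Answering the Queries.** Given $S_0,\dots,S_j$, let

$$\ell_j(y)=\max\{i\le j:y\in S_i\},\qquad A^{(j)}(y,y')=\varepsilon\operatorname{sign}\big(\ell_j(y)-\ell_j(y')\big).$$

During phase $j$, answer each query $\mu_t$ with $A^{(j)}\mu_t$.

When the phase ends, let $\mathcal M$ be the set of its queries. In the last phase, also include the algorithm's output $\hat\pi$. Consider the polytope of vectors $x\in[0,1]^{S_j}$ satisfying

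$$\sum_{y\in S_j}x(y)=\tfrac12|S_j|,\qquad\sum_{y\in S_j}\mu(y)x(y)=\tfrac12\mu(S_j)\quad(\mu\in\mathcal M).$$

It contains the constant vector $\frac12$ and is defined by at most $T+2$ equations. A vertex therefore has at most $T+2$ fractional coordinates, as in Beck and Fiala (1981). Let $S_{j+1}$ be the set of coordinates equal to $1$ at such a vertex. Then

$$|S_{j+1}|\ge\tfrac12|S_j|-(T+2)\ge4^{m-j-1}(T+2),\qquad\mu(S_{j+1})\le\tfrac12\mu(S_j)\quad(\mu\in\mathcal M).$$

Take $A=A^{(m)}$ as the target. For $y\in S_m$ we have $(A\hat\pi)(y)=\varepsilon(1-\hat\pi(S_m))\ge\varepsilon/2$, which is the claimed gap.

**Step 2: Realizing the Answers by a Schedule.** For $t$ in phase $j$, let $c=(A-A^{(j)})\mu_t$. The matrix $A-A^{(j)}$ is skew-symmetric. It equals $A$ on $S_j\times S_j$ and vanishes elsewhere. Hence $c$ is supported on $S_j$, $\|c\|_\infty\le\varepsilon\mu_t(S_j)$, and $\langle c,\mu_t\rangle=0$.

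If $\mu_t(S_j)=0$, set $A_t=A$. Otherwise set

$$a=\frac{\mathbf 1_{S_j\setminus S_{j+1}}}{\mu_t(S_j\setminus S_{j+1})},\qquad A_t=A-ca^\top+ac^\top.$$

In both cases $A_t$ is skew-symmetric and $A_t\mu_t=A\mu_t-c=A^{(j)}\mu_t$. Being deterministic, the algorithm reproduces the transcript of Step 1 on this schedule.

Since $\|a\|_\infty\le2/\mu_t(S_j)$, the entries of $A_t-A$ have size at most $4\varepsilon$. Those of $A_t$ have size at most $5\varepsilon\le\frac12$. Entry $(y,y')$ of $A_t-A$ vanishes unless $\min\{\ell_m(y),\ell_m(y')\}=j$, so each entry is perturbed in at most one phase. The discrepancy is therefore at most $2\varepsilon\cdot2T/m\le D$.

**Part (b).** We use the case $p=1$ of Theorem 5.1 of Kornowski and Shamir (2026). It states the following for an absolute constant $C_1$. Let $T>C_1$, $d>C_1T$ and $n>C_1T^2\log T$. Consider a deterministic algorithm that makes $T$ queries $(p,w)\mapsto(p^\top G,Gw)$ and outputs $\hat w$. Then some $G\in[-1,1]^{n\times d}$ satisfies $\min_l(G\hat w)_l\le0$ and

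$$\max_{\|w\|_1\le1}\min_l(Gw)_l\ge\gamma:=\frac1{C_1T\big(\sqrt{T\log(nd)}+\log(nd)\big)}.$$

Take the smallest admissible $n$ and $d$. Let the responses be the $2nd=O(T^3\log T)$ pairs $(l,w)$ with $1\le l\le n$ and $w$ a signed coordinate vector. Duplicate responses as needed to reach $N$. Define

$$A\big((l,w),(l',w')\big)=\tfrac14\big[(Gw)_{l'}-(Gw')_l\big].$$

For a policy $\mu$, let $p$ be the law of its first coordinate and $\bar w$ the mean of its second. Then $(A\mu)(l,w)=\frac14[p^\top Gw-(G\bar w)_l]$, so one query to $G$ simulates one iteration. Also,

$$\operatorname{Gap}(\mu)\ge\tfrac14\big[\gamma-\min_l(G\bar w)_l\big].$$

Apply the cited theorem to the simulation that outputs the vector $\bar w$ of the returned policy. The gap is at least $\gamma/4=\Omega(1/(T^{3/2}\sqrt{\log T}))$. $\blacksquare$

### A.3 Proof of Theorem 5.1

Extend the schedule by $A_t=A$ for $t>T$. This preserves the discrepancy, so (3) holds throughout a complete run. Step 6 shows that the extension is never used.

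Write $W_k=\sum_{j=1}^{2^{K-k}}v_{k,j}$ and $W=\sum_{k<K}W_k$. Pinsker's inequality gives $\|\delta_{k,j}\|_1^2\le2v_{k,j}$. The coefficients defining $h_{k,j}$ have sum at most $3$ and sum of squares at most $5$. Hence

$$\|h_{k,j}\|_1\le6,\qquad\|h_{k,j}\|_1^2\le10b_{k,j},\qquad\sum_jb_{k,j}\le3W_k.\tag{9}$$

**Step 1: The Decomposition.** Let $Q_{k,j}=2z_{k,j-1}-z_{k,j-2}$. Fix $k<K$ and abbreviate $\delta_j=\delta_{k,j}$. The relation $z_{k+1,i}=\frac12(z_{k,2i-1}+z_{k,2i})$ also holds for $i\le0$. It gives

$$Q_{k+1,i}=z_{k,2i-2}+\delta_{2i-3}+\tfrac12\delta_{2i-4}.$$

In addition, $Q_{k,2i-1}=z_{k,2i-2}+\delta_{2i-2}$ and $Q_{k,2i}=z_{k,2i-2}+2\delta_{2i-1}$. Subtracting,

$$\begin{aligned}Q_{k,2i-1}-Q_{k+1,i}&=\delta_{2i-2}-\delta_{2i-3}-\tfrac12\delta_{2i-4}=h_{k,2i-1}-h_{k,2i-2},\\ Q_{k,2i}-Q_{k+1,i}&=2\delta_{2i-1}-\delta_{2i-3}-\tfrac12\delta_{2i-4}=h_{k,2i}-h_{k,2i-1}.\end{aligned}$$

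Sum these identities over the blocks containing step $n$. Since $Q_{K,1}=\pi_0$, we obtain (4).

Define the errors $e_*=\hat g-A\pi_0$ and $e_{k,j}=\hat h_{k,j}-Ah_{k,j}$, noting that $e_{k,0}=0$. By (4),

$$Az_n=g_n+A(\delta_{0,n}-\delta_{0,n-1})-e_*-\sum_{k<K}\big(e_{k,j_k(n)}-e_{k,j_k(n)-1}\big).$$

Fix a policy $u$. Skew-symmetry gives $\langle Az_n,z_n\rangle=0$. Pairing the last display with $u-z_n$ and summing over $n$ yields

$$\begin{aligned}M\langle u,A\bar z\rangle={}&\sum_n\langle g_n,u-z_n\rangle+\sum_n\langle A(\delta_{0,n}-\delta_{0,n-1}),u-z_n\rangle\\&+M\langle e_*,\bar z-u\rangle+\sum_{k<K}\mathcal E_k,\end{aligned}\tag{10}$$

where $\mathcal E_k=2^k\sum_j\langle e_{k,j}-e_{k,j-1},\,z_{k,j}-u\rangle$.

**Step 2: The Regret of the Update.** By (6), $\eta g_n$ differs by a constant vector from $\sum_{k<K}2^{-k}(\log z_n-\log z_{k,j_k(n)-1})$. Therefore

$$\eta\langle g_n,u-z_n\rangle=\sum_{k<K}2^{-k}\Big[\mathrm{KL}(u\|z_{k,j_k(n)-1})-\mathrm{KL}(u\|z_n)-\mathrm{KL}(z_n\|z_{k,j_k(n)-1})\Big].$$

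The KL divergence is convex in each argument. The level-$k$ terms, summed over block $(k,j)$, are thus at most $\mathrm{KL}(u\|z_{k,j-1})-\mathrm{KL}(u\|z_{k,j})-v_{k,j}$. Telescoping in $j$ and using $\mathrm{KL}(u\|\pi_0)\le\Lambda$ gives

$$\sum_n\langle g_n,u-z_n\rangle\le20(K\Lambda-W).\tag{11}$$

By summation by parts and $\delta_{0,0}=0$, the second sum in (10) equals

$$\langle A\delta_{0,M},u-z_M\rangle+\sum_{n<M}\langle A\delta_{0,n},\delta_{0,n+1}\rangle\le4+\sum_n\|\delta_{0,n}\|_1^2\le4+2W.\tag{12}$$

By (3), the third term of (10) is at most $2$.

**Step 3: The Estimation Errors.** Fix $k<K$, let $J=2^{K-k}$, and omit the index $k$ on vectors. Summation by parts gives

$$\mathcal E_k=2^k\langle e_J,z_{k,J}-u\rangle-2^k\sum_{j<J}\langle e_j,\delta_{j+1}\rangle.\tag{13}$$

*The last block.* If block $J$ is probed, then $2^k\|e_J\|_\infty\le\|h_J\|_1\le6$. If it is predicted, then $2^k\|e_J\|_\infty\le2^{k+1}\|h_J\|_1\le2\sqrt{10}\,\theta\le6$. In either case the first term of (13) is at most $12$.

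*Probed blocks with $j<J$.* By (3), (9) and the Cauchy–Schwarz inequality, their total contribution is at most

$$\sum_{j<J}\|h_j\|_1\|\delta_{j+1}\|_1\le\sqrt{30W_k}\,\sqrt{2W_k}\le8W_k.$$

*Predicted blocks with $j<J$.* Let $X_j$ be the matrix used for block $j$, and let $G_j=-\delta_{j+1}h_j^\top$. With the entrywise inner product,

$$-\langle e_j,\delta_{j+1}\rangle=\langle X_j-A,G_j\rangle.$$

The predictor is trained on $G_j$ before block $j+2$ begins, and hence before its next use. Each predictor therefore runs AdaGrad without delay.

We recall the standard regret bound. Consider one entry, with successive values $x_i$, gradients $\gamma_i$, running sums $S_i=\sum_{l\le i}\gamma_l^2$, and comparator $a\in[-1,1]$. Clipping does not increase the distance to $a$, so for $S_i>0$,

$$(x_i-a)\gamma_i\le\frac{\sqrt{S_i}}2\big[(x_i-a)^2-(x_{i+1}-a)^2\big]+\frac{\gamma_i^2}{2\sqrt{S_i}}.$$

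Let $S$ be the final running sum. Since $S_i$ is nondecreasing and $(x_i-a)^2\le4$, the first terms sum to at most $2\sqrt S$. The second terms sum to at most $\sqrt S$. Summing over entries, the blocks of one predictor satisfy $\sum_j\langle X_j-A,G_j\rangle\le3\Phi$, where $\Phi$ is its final load.

Before its last training, the load was at most $\Lambda2^{-k}$. That training adds at most

$$\|\delta_{j+1}\|_1\|h_j\|_1\le2\sqrt{10}\,\theta2^{-k}\le\Lambda2^{-k}.$$

Hence $\Phi\le2\Lambda2^{-k}$, and the two predictors together contribute at most $12\Lambda$ to (13). Combining the three cases,

$$\mathcal E_k\le12+8W_k+12\Lambda.\tag{14}$$

**Step 4: The Gap and the Total Movement.** Substituting (11), (12) and (14) into (10), we find for every policy $u$ that

$$M\langle u,A\bar z\rangle\le32K\Lambda+12K+6-10W\le50K\Lambda-10W.$$

Maximizing over $u$ proves $\operatorname{Gap}(\bar z)\le50K\Lambda/M$. Taking $u=\bar z$ makes the left side zero, so

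$$W\le5K\Lambda.\tag{15}$$

**Step 5: The Load Condition Always Holds.** Let $\nu(y)=\max_{0\le n\le M}z_n(y)$. We bound its mass by Rademacher–Menshov chaining. Put $r_{k,j}=\sqrt{z_{k,j}}-\sqrt{z_{k,j-1}}$, entrywise. The standard inequality $\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\le\mathrm{KL}(p\|q)$ gives $\|r_{k,j}\|_2^2\le v_{k,j}$.

In each coordinate, the average over a block lies between the averages over its two halves. Passing from step $n\ge1$ through the blocks that contain it, we obtain

$$\sqrt{z_n(y)}\le\sqrt{\bar z(y)}+\sum_{k<K}\max_j|r_{k,j}(y)|.$$

Thus $\nu(y)\le\pi_0(y)+2\bar z(y)+2K\sum_{k<K}\sum_jr_{k,j}(y)^2$. By (15),

$$\|\nu\|_1\le3+2KW\le13K^2\Lambda.$$

Write $\|x\|_*^2=\sum_yx(y)^2/\nu(y)$. Every $z_{k,j}$ is at most $\nu$ entrywise, so $\delta_{k,j}^2\le4\nu\,r_{k,j}^2$. It follows that

$$\|\delta_{k,j}\|_*^2\le4v_{k,j},\qquad\|h_{k,j}\|_*^2\le20b_{k,j}.$$

Consider a predictor of level $k$ at any time, and let $j$ range over the blocks on which it has been trained. Each of them has $b_{k,j}\le\theta^24^{-k}$. The Cauchy–Schwarz inequality with weights $\nu(y)\nu(y')$ gives

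$$\begin{aligned}\Phi&=\sum_{y,y'}\Big(\sum_j\delta_{k,j+1}(y)^2h_{k,j}(y')^2\Big)^{1/2}\\&\le\|\nu\|_1\Big(\sum_j\|\delta_{k,j+1}\|_*^2\,\|h_{k,j}\|_*^2\Big)^{1/2}\\&\le13K^2\Lambda\,\big(20K\Lambda\cdot20\theta^24^{-k}\big)^{1/2}=\Lambda2^{-k}.\end{aligned}$$

Consequently, a block is probed only if $b_{k,j}>\theta^24^{-k}$.

**Step 6: Counting Iterations.** Let $Z=15K\Lambda/\theta^2$, which is at most $(101K^2\Lambda^{2/3})^3$. By (9), (15) and Step 5, level $k$ has at most $\min\{M2^{-k},Z4^k\}$ probed blocks. Split the sum over $k$ according to whether $2^k\ge(M/Z)^{1/3}$. The two geometric series bound the number of probed blocks by

$$\big(2+\tfrac43\big)M^{2/3}Z^{1/3}\le340K^2(\Lambda M)^{2/3}.$$

A probe of level $k$ takes at most $2+4D2^k$ iterations, and that level has $M2^{-k}$ blocks. The initial probe takes at most $1+2DM$ iterations. The total is at most

$$680K^2(\Lambda M)^{2/3}+4DKM+1+2DM\le700K^2(\Lambda M)^{2/3}+6DKM\le T.$$

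**Step 7: Final Bound.** Let $K$ be the largest depth satisfying (7). Then $K=O(\log T)$. At depth $K+1$, one of the two terms in (7) exceeds $T/2$. Hence

$$2^{-K}=O\Big(\frac{\Lambda K^3}{T^{3/2}}+\frac{DK}T\Big).$$

Multiplying by $50K\Lambda$ proves (8). If (7) already fails at $K=1$, then $\Lambda/T^{3/2}$ or $D/T$ is bounded below by an absolute constant. In that case (8) follows from $\operatorname{Gap}\le1$. $\blacksquare$

### A.4 Proof of Corollary 5.2

We may assume that $T$ exceeds an absolute constant. Using a fixed opponent $\pi$ for $R$ consecutive iterations estimates $A\pi$, and hence $\operatorname{Gap}(\pi)$, to within $2D/R$. We call this *validating* $\pi$. Every consecutive part of the schedule also has discrepancy at most $D$.

**Part (a).** Consider the guesses $D_i=2^iT^{-1/2}$ for $0\le i\le i_{\max}=\lceil\frac32\log_2T\rceil$. Let $q=\lceil\log_2(i_{\max}+1)\rceil$ and $T'=\lfloor T/(2q)\rfloor$. Let $f(D_i)$ be the bound (8) with horizon $T'$ and discrepancy $D_i$.

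To test index $i$, run MSPPO with parameters $D_i$ and $T'$, stopping it if it needs more than $T'$ iterations. Then validate its output for $T'$ iterations. The test passes if the run finishes and the estimated gap is at most $f(D_i)+2D_i/T'$. By Theorem 5.1, a test can fail only if $D_i<D$.

Regard index $-1$ as failing, and index $i_{\max}$ as passing with output $\pi_0$. Binary search uses at most $q$ tests to find a passing index $i$ whose predecessor fails. Then $D_i\le\max\{2D,T^{-1/2}\}$. The corresponding output has gap at most

$$f(D_i)+2(D_i+D)/T'.$$

This also holds for $i=i_{\max}$, where the expression exceeds $1$. Since $q=O(\log\log T)$, the claim follows.

**Part (b).** Run our method on the second quarter of the iterations. Validate each of the two outputs for a further quarter, and return the one with the smaller estimate. Its gap exceeds the smaller of the two true gaps by at most $4D/\lfloor T/4\rfloor$. $\blacksquare$

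### A.5 Proof of Corollary 5.3

Put $w=s_{\rm tr}-s_{\rm cy}$, so that $s_t=s_\infty+\lambda_tw$ and $|w|\le C_0$.

**Part (a).** We have $|\sigma'|\le\frac14$ and $|\sigma''|\le\frac1{10}$. For each pair of responses, Taylor's theorem gives

$$\big|\sigma(s_t)-\sigma(s_\infty)-\sigma'(s_\infty)\,w\lambda_t\big|\le C_0^2\lambda_t^2/20.$$

Summing over an interval proves the claim.

**Part (b).** We may assume $T\ge12$. Let $F(u)=2\sigma(s_\infty+\lambda uw)-1$, entrywise. Then $A_t=F(t^{-1/2})$ and $A=F(0)$. Since $|\sigma'''|\le\frac18$, we have $|F'''|\le(|\lambda|C_0)^3/4$.

Among the iterations $t>T/2$, form $\lfloor T/6\rfloor$ disjoint consecutive triples. To answer one query $\mu$ of MSPPO, use the opponent $\mu$ at all three iterations $t_1,t_2,t_3$ of the next triple. Combine the three observations with the Lagrange weights that extrapolate from the nodes $u_i=t_i^{-1/2}$ to $u=0$.

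The result is $\widetilde A\mu$, where $\widetilde A$ is the value at $0$ of the quadratic interpolant of $F$. By the interpolation remainder formula, every entry of $\widetilde A-A$ has size at most

$$\frac{(|\lambda|C_0)^3}{24}\,u_1u_2u_3\le\frac{(|\lambda|C_0)^3}{24}\Big(\frac2T\Big)^{3/2}.$$

The simulated oracles therefore satisfy (3) with $D=O((|\lambda|C_0)^3T^{-1/2})$. Theorem 5.1 with horizon $\lfloor T/6\rfloor$ gives the stated bound. $\blacksquare$
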